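\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage{microtype,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\ind}[1]{\mathds{1}\{#1\}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{The price of group-realizable learning}
\author{Claude}
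\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every one-inclusion graph has a single orientation that makes at most $25d_S$ leave-one-out mistakes on every group $S$, where $d_S$ is the VC dimension of the concept class on $S$. Relative to the single-group minimax rate, the price of group-realizable learning is therefore $\Theta(1)$ in the transductive and oblivious statistical settings. It is $\Theta(\log n)$ when the group may depend on the sample of size $n$. For arbitrary families of groups, the price remains poly-logarithmic with infinitely many labels, and also with noisy binary labels. Finally, we give an oracle-efficient learner with the fast rate, which solves an open problem of Ardeshir, Deng, Hsu, and Liu.
\end{abstract}

\section{Introduction}

A \emph{multi-group} learner must produce one predictor that is accurate on each of many overlapping subpopulations \citep{blum2020,rothblum2021,tosh2022}. In the \emph{group-realizable} case, the labels come from a concept class that is simple on each group, although it may be unlearnable on the whole domain. If the class has VC dimension $d_S$ on a group $S$, then a learner that is told $S$ can use $n$ examples to achieve
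\begin{equation}
  \Pr[\text{test point is in $S$ and is misclassified}] = O\Bigl(\frac{d_S}{n}\Bigr),
  \label{eq:goal}
\end{equation}
and this is the minimax rate. The \emph{price} of multi-group learning is the factor lost in \eqref{eq:goal} by a learner that must serve all groups together.

Whether there is any price has remained open. \citet{ardeshir2026} bounded it by $O(\log n)$. \citet{bergam2026a} announced that there is none, by way of an orientation of the one-inclusion graph that matches the edge density of every group-relevant subgraph. The same authors then proved that such orientations need not exist: matching these densities can cost a factor of order $\sqrt n$ \citep{bergam2026b}. That left the statistical price between $1$ and $O(\log n)$ for a group fixed in advance, and between $\Omega(\log n)$ and $O(\log^2 n)$ for a group that depends on the sample. It also suggested that transductive learning is a poor route to \eqref{eq:goal}.

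We prove that \eqref{eq:goal} is achievable on all subsets of the domain by one learner, already in the transductive setting (Section~\ref{sec:binary}). This closes both statistical gaps (Section~\ref{sec:stat}). The factor $\sqrt n$ turns out to come from comparing with an instance-specific benchmark, and it appears in statistical learning too when such a benchmark is used.

We then go beyond the reach of the existing methods in three directions.
\begin{itemize}
  \item \emph{Arbitrary label sets} (Section~\ref{sec:multiclass}). Here empirical risk minimization can fail even for one group. We give a method for aggregating any number of single-group learners at a price of $O(\log n)$.
  \item \emph{Label noise} (Section~\ref{sec:stat}). If only the Bayes classifier is group-realizable, then the classical slow and fast rates hold on every group up to logarithmic factors. The bounds have no term for the complexity of the family of groups.
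  \item \emph{Computation} (Section~\ref{sec:oracle}). The sample complexity that \citet{ardeshir2026} obtain by solving an NP-hard problem can be obtained in polynomial time with an optimization oracle over group--hypothesis pairs.
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llcl@{}}
\toprule
\textbf{Labels} & \textbf{Setting} & \textbf{Earlier upper bound} & \textbf{This paper} \\
\midrule
Binary & Transductive & $O(\min\{|\cS|,\sqrt n\})$ & $\Theta(1)$ {\scriptsize[Thm.~\ref{thm:binary}]} \\
Binary & Statistical, oblivious & $O(\log n)$ & $\Theta(1)$ {\scriptsize[Thm.~\ref{thm:stat}]} \\
Binary & Statistical, non-oblivious & $O(\log^2 n)$ & $\Theta(\log n)$ {\scriptsize[Thm.~\ref{thm:stat}]} \\
Arbitrary & Transductive or oblivious & --- & $O(\log n)$ {\scriptsize[Thms.~\ref{thm:multi},\,\ref{thm:stat}]} \\
Arbitrary & Statistical, non-oblivious & --- & $O(\log^2 n)$ {\scriptsize[Thm.~\ref{thm:stat}]} \\
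\bottomrule
\end{tabular}
\caption{The price relative to the single-group minimax rate, for any family of groups $\cS$. The earlier bound in the second row is from \citet{ardeshir2026}; by resampling, it also implies $O(\log n)$ in the first row. The other earlier bounds, and the lower bound in the third row, are from \citet{bergam2026b}.}
\label{tab:summary}
\end{table}

\section{Background on group-realizable learning}
\label{sec:background}

This section defines the learning settings and the single-group benchmark. Appendix~\ref{app:related} covers further related work and the origins of the techniques. Throughout, $C$ denotes a universal constant that may change between occurrences, and $\log$ is the natural logarithm.

\subsection{Concepts and groups}

Let $\cX$ be a domain and $\cY$ a set of at least two labels. We take both to be countable, only to avoid questions of measurability. A concept class is a set $\cC\subseteq(\cY\cup\{\star\})^{\cX}$, where $\star$ means ``undefined'' \citep{alon2022}. Ordinary classes are the special case in which $\star$ never occurs. For $U=(x_1,\dots,x_n)\in\cX^n$, let
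\[
  \cC|_U := \{(c(x_1),\dots,c(x_n)) : c\in\cC\}\cap\cY^n .
\]
A group is any subset $S\subseteq\cX$. When $\cY=\bits$, let $d_S$ be the supremum of the lengths of tuples $U$ from $S$ on which $\cC|_U$ contains all binary vectors. We set $d_S:=1$ if this supremum is zero.

A labeling is \emph{group-realizable} with respect to a family of groups $\cS$ and a hypothesis class $\cH\subseteq\bits^{\cX}$ if, on each $S\in\cS$, some $h\in\cH$ agrees with it wherever it is defined \citep{tosh2022}. Taking $\cC$ to be the class of all such labelings gives $d_S\le\max\{1,\VC(\cH|_S)\}$ for $S\in\cS$. Since concepts may be partial, the assumption is needed only on the support of the data.

\subsection{Transductive and statistical learning}

In leave-one-out \emph{transductive learning} \citep{haussler1994}, the learner knows a non-empty set $V=\cC|_U\subseteq\cY^n$ and must predict each coordinate of an unknown $v\in V$ from the other coordinates $v_{-i}$. A \emph{rule} $\phi$ consists of maps $\phi_i\colon\cY^{[n]\setminus\{i\}}\to\cY$, and its set of mistakes is
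\[
  M_\phi(v) := \{i\in[n] : \phi_i(v_{-i})\ne v_i\}.
\]
A group $S$ corresponds to the index set $B=\{i:x_i\in S\}$, and the error rate on it is $|M_\phi(v)\cap B|/n$. For binary labels, a rule orients each edge of the one-inclusion graph of $V$ toward the predicted vertex. At most $|M_\phi(v)\cap B|$ edges then leave $v$ in the directions belonging to $B$.

In \emph{statistical learning}, the learner receives $n$ i.i.d.\ points from a distribution $P$, labeled by some $c^*\in\cC$ that is defined on the support of $P$. It returns a classifier $f$, whose error on $S$ is
\[
  \err_S(f) := \Pr_{x\sim P}[x\in S\wedge f(x)\ne c^*(x)].
\]
Dividing by $P(S)$ gives the conditional error rate. A guarantee is \emph{oblivious} if it holds with high probability for each fixed $S$. It is \emph{non-oblivious} if, with high probability, it holds for all $S$ together.

\paragraph{Achievable single-group error rates.}
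Let $\opt(V):=\min_\phi\max_{v\in V}|M_\phi(v)|$, and write $V|_B$ for the projection of $V$ to the coordinates in $B$. Define
\[
  \kappa_V(B) := \max\bigl(\{1\}\cup\{\opt(V|_{B'}) : \emptyset\ne B'\subseteq B\}\bigr).
\]
Similarly, let $\kappa_S$ be the supremum of $1$ and of $\opt(\cC|_U)$ over tuples $U$ from $S$ with $\cC|_U\neq\emptyset$. If $V=\cC|_U$ and $B=\{i:x_i\in S\}$, then $\kappa_V(B)\le\kappa_S$.

For binary labels, $d_S/2\le\kappa_S\le d_S$ \citep{haussler1994}. In general, $\kappa_S$ is within a constant factor of the DS dimension of $\cC$ on $S$ \citep{daniely2014,pabbaraju2026}. Apart from degenerate classes, $\kappa_S/n$ is the order of the minimax error rate on the single group $S$ when $n\ge\kappa_S$, in both settings \citep[see also][]{ehrenfeucht1989}. We measure the price against this rate.

\section{One orientation for all groups}
\label{sec:binary}

The following theorem shows that the transductive price is constant for binary labels.

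\begin{theorem}
\label{thm:binary}
For every non-empty $V\subseteq\bits^n$, there is a rule $\phi$ such that
\[
  |M_\phi(v)\cap B|\le 25\,\VC(V|_B)\qquad\text{for all $v\in V$ and all $B\subseteq[n]$}.
\]
\end{theorem}

The case $B=[n]$ is, up to the constant, the theorem of \citet{haussler1994}. Here one rule meets all $2^n$ constraints, and it does not need to know which groups are of interest.

The rule is a vote among consistent learners trained on subsamples, a familiar construction in single-group learning (see Appendix~\ref{app:related}). The property we need is that $V$ has exponentially many patterns on \emph{every subset} of its mistakes. A group of small VC dimension cannot contain a large subset of this kind.

\begin{lemma}
\label{lem:count}
For every non-empty $V\subseteq\cY^n$, there is a rule $\phi$ such that $\bigl|V|_M\bigr|\ge 2^{|M|/4}$ for all $v\in V$ and all $M\subseteq M_\phi(v)$.
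\end{lemma}

\begin{proof}
For each $T\subseteq[n]$ and each pattern $v_T\in V|_T$, fix an element $e(T,v_T)\in V$ that has this pattern on $T$. Let $\phi_i(v_{-i})$ be a most frequent value of $e(T,v_T)_i$ as $T$ ranges over the subsets of $[n]\setminus\{i\}$. On inputs inconsistent with $V$, define $\phi_i$ arbitrarily.

Fix $v\in V$ and $M\subseteq M_\phi(v)$. Draw $T\subseteq[n]$ uniformly at random, and let $Z$ be the number of $i\in M$ with $e(T,v_T)_i\ne v_i$. For $i\in M$, the label $v_i$ receives at most half of the votes, and $\Pr[i\notin T]=1/2$. Hence $\E Z\ge|M|/4$.

For $w\in V|_M$, let $\Delta_w:=\{i\in M:w_i\ne v_i\}$. The vector $e(T,v_T)$ can restrict to $w$ only if $T$ avoids $\Delta_w$, which has probability $2^{-|\Delta_w|}$. By Jensen's inequality,
\[
  2^{|M|/4}\le\E 2^Z=\sum_{w\in V|_M}2^{|\Delta_w|}\Pr\bigl[e(T,v_T)|_M=w\bigr]\le\bigl|V|_M\bigr|. \qedhere
\]
\end{proof}

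\begin{proofof}{Theorem~\ref{thm:binary}}
Apply Lemma~\ref{lem:count} with $M:=M_\phi(v)\cap B$, and let $d:=\VC(V|_B)$. If $d=0$, then $V|_M$ has one element, so $M$ is empty. Otherwise, suppose that $u:=|M|/d>25$. Sauer's lemma gives $\bigl|V|_M\bigr|\le(eu)^d$, so $u\le4\log_2(eu)$. This inequality fails for all $u\ge25$.
\end{proofof}

\paragraph{Comparison with the $\sqrt n$ lower bound.}
\citet[Theorem~1]{bergam2026b} construct a set $V$ whose coordinates are the edges of the complete graph $K_k$ and whose groups are the $k$ stars. Every rule makes at least $(k-1)/2$ mistakes on some group, while each group alone admits a rule with one mistake. Those single-group rules use the labels \emph{outside} the group, and they are tailored to one sample. The VC dimension on each group is at least $k-2$, because $V$ contains the cycle space of $K_k$, whose projection to a star contains all vectors of even weight. Thus their lower bound is consistent with Theorem~\ref{thm:binary}.

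\section{Arbitrary label sets}
\label{sec:multiclass}

With many labels, a learnable class can have infinitely many patterns on a single point, and Lemma~\ref{lem:count} says nothing. Consistent learners can also fail altogether \citep{daniely2014}. Aggregating one learner per group by sleeping experts is possible, but costs a term $\log|\cS|$. The next theorem has no dependence on the groups.

\begin{theorem}
\label{thm:multi}
For every $n\ge2$ and every non-empty $V\subseteq\cY^n$, there is a rule $\phi$ such that
\[
  |M_\phi(v)\cap B|\le C\,\kappa_V(B)\log\min\{|\cY|,n\}\qquad\text{for all $v\in V$ and all $B\subseteq[n]$}.
\]
\end{theorem}

Following \citet{brukhim2022}, we first narrow each label down to a short list, after which Lemma~\ref{lem:count} applies. The difficulty is that the same lists must work for every group.

\begin{lemma}
\label{lem:list}
Let $V\subseteq\cY^n$ be non-empty, and let $R\ge\max\{1,2\log_2n\}$ be an integer. There is a randomized procedure that, given $i$ and $v_{-i}$, returns a list $L_i$ of at most $R$ labels such that
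\[
  \sum_{i\in B}\Pr[v_i\notin L_i]\le 8R\,\kappa_V(B)\qquad\text{for all $v\in V$ and all $B\subseteq[n]$}.
\]
\end{lemma}

The procedure adds one guess to each list in each of $R$ rounds. Call a point \emph{alive} if all guesses for it have been wrong so far. In round $t$, we choose a mixture of groups that covers each alive point $j$ with some weight $a_j$, so as to maximize
\[
  \sum_{j\text{ alive}}a_j^{\,t/(t+1)}.
\]
Each alive point then takes its guess from the single-group learner of a random group that covers it. In early rounds, the objective spreads the coverage widely. In late rounds, it is nearly linear and so concentrates on the worst group. The exponents are chosen so that H\"older's inequality relates the optimal values in consecutive rounds. The procedure can be run without the test label, since further guesses matter only if the test point is still alive. The proofs of Theorem~\ref{thm:multi} and Lemma~\ref{lem:list} are in Appendix~\ref{app:multi}.

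\section{Price of statistical group-realizable learning}
\label{sec:stat}

We now turn to i.i.d.\ data. The proofs for this section are in Appendix~\ref{app:stat}.

\paragraph{Upper bounds.}
Two different votes convert the transductive rules into statistical learners.

\begin{theorem}
\label{thm:stat}
Let $\cC$ be any concept class, let $n\ge2$ and $\delta\in(0,1/2]$, and put $\Lambda:=\log\min\{|\cY|,n\}$. There are learners with the following guarantees for all $P$ and $c^*$.
\begin{enumerate}
  \item[(a)] For each $S\subseteq\cX$, with probability at least $1-\delta$, the first learner's output satisfies
  \[
    \err_S(f)\le C\cdot\frac{\Lambda\kappa_S+\log(1/\delta)}{n}.
  \]
  \item[(b)] With probability at least $1-\delta$, the second learner's output satisfies
  \[
    \err_S(f)\le C\cdot\frac{\Lambda\kappa_S\log(n/\delta)}{n}\qquad\text{for all $S\subseteq\cX$}.
  \]
\end{enumerate}
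\end{theorem}

For binary labels, $\Lambda\kappa_S\le d_S$. Part~(a) is then the optimal single-group PAC bound, including its dependence on $\delta$. For part~(b), \citet[Theorem~5]{bergam2026b} give instances with $d_S=d$ on which every learner, with probability at least $1/2$, has error $\Omega(d\log(n/d)/n)$ on some group. So the non-oblivious price is $\Theta(\log n)$ at constant confidence. The same conclusions hold for any fixed number of labels.

\paragraph{Label noise.}
Let $\cY=\bits$, and suppose that the label of $x$ equals $c^*(x)$ with probability $(1+\gamma(x))/2$, for an unknown function $\gamma\colon\cX\to[0,1]$. Equivalently, the joint distribution is arbitrary except that $\cC$ contains a Bayes classifier. The excess risk of $f$ over $c^*$ on $S$ is
\[
  \exc_S(f):=\E_{x\sim P}\bigl[\gamma(x)\,\ind{x\in S\wedge f(x)\ne c^*(x)}\bigr].
\]

\begin{theorem}
\label{thm:noise}
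For every binary class $\cC$ and every $n\ge2$, there is a randomized learner such that, for all $P$, $c^*$, and $\gamma$, all $S\subseteq\cX$, and all $\lambda\in(0,1]$,
\[
  \E[\exc_S(f)]\le\lambda\Pr_{x\sim P}[\gamma(x)<\lambda]+C\cdot\frac{d_S\log^2n}{\lambda n}.
\]
\end{theorem}

Write $\epsilon_S:=d_S\log^2(n)/n$. With no assumption on $\gamma$, the bound is $O(\sqrt{\epsilon_S})$. If $\gamma\ge h$ everywhere, it is $O(\epsilon_S/h)$. If $\Pr[\gamma(x)<\lambda]=O(\lambda^\alpha)$, it is $O(\epsilon_S^{(1+\alpha)/(2+\alpha)})$. These are the single-group minimax rates up to logarithmic factors \citep{massart2006}, and the learner needs no knowledge of the noise. In the fully agnostic setting, by contrast, the sample complexity must in general grow with the VC dimension of the family of groups \citep{okoroafor2026}. Theorem~\ref{thm:noise} shows that noise alone does not cause this dependence.

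\paragraph{Lower bound for an instance-specific benchmark.}
The statistical counterpart of tailoring the single-group learner to one sample is tailoring it to one marginal distribution. Against this benchmark, a factor of $\sqrt n$ is unavoidable with i.i.d.\ data as well.

\begin{proposition}
\label{prop:marginal}
For every $n\ge4$, there are a distribution $P$, a binary class $\cC$ of total concepts, and a family $\cS$ such that the following hold.
\begin{itemize}
  \item For each $S\in\cS$, some learner has $\E[\err_S(f)]\le2/n$ for all $c^*\in\cC$.
  \item Every learner has $\E[\err_S(f)]\ge1/(8\sqrt n)$ for some $c^*\in\cC$ and some $S\in\cS$.
\end{itemize}
\end{proposition}

\section{Oracle-efficient learning}
\label{sec:oracle}

The rule in Section~\ref{sec:binary} searches for consistent concepts in $\cC$. For group-realizable concepts this search is NP-hard, even when there are few groups and consistent hypotheses in $\cH$ are easy to find \citep{ardeshir2026}. Those authors ask whether their sample complexity can be achieved by a general oracle-efficient algorithm. \citet{okoroafor2026} obtains a fast rate when each point lies in a bounded number of groups that can be listed. We solve the general problem.

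We use the weighted oracle over pairs, as in \citet{okoroafor2026}. Given points $x_i$ and rational weights $w_i(0),w_i(1)$, it returns a pair $(S,h)\in\cS\times\cH$ that maximizes $\sum_{i:x_i\in S}w_i(h(x_i))$. Its answer depends only on the query, and the returned pair can be evaluated at any point. Points are represented as strings, so they can be sorted.

\begin{theorem}
\label{thm:oracle}
Let $d\ge1$ be an integer with $\VC(\cS)+\sup_{S\in\cS}\VC(\cH|_S)\le d$, and let $n\ge d$. There is a learner whose output $f$ can be evaluated at any point in polynomial time, with $\operatorname{poly}(n)$ oracle calls, such that the following holds. For every $P$, every group-realizable $c^*$, and every $\delta\in(0,1/2]$, with probability at least $1-\delta$,
\[
  \err_S(f)\le C\cdot\frac{d\log(en/d)+\log(1/\delta)}{n}\qquad\text{for all $S\in\cS$}.
\]
\end{theorem}

Thus $O\bigl((d\log(1/\beta\epsilon)+\log(1/\delta))/(\beta\epsilon)\bigr)$ examples give conditional error at most $\epsilon$ on every group of mass at least $\beta$. This is the requested bound, with no additional logarithmic factors. The predictor calls the oracle at prediction time, whereas the predictors of \citet{okoroafor2026} do not.

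The method is again transductive. Given unlabeled points, we look for a fractional labeling of them that \emph{nearly} agrees with every pair $(S,h)$ consistent with the training data. This is a linear program, and the oracle separates over its constraints. The true labeling shows that its optimal value is small. Every optimal solution is therefore close to the truth on every group, because the correct pairs are among the constraints. The proof is in Appendix~\ref{app:oracle}.

\section{Discussion}

Transductive and oblivious statistical multi-group learning behave alike when they are measured in the same way. For binary labels, both have constant price against the single-group minimax rate, and both can lose a factor of order $\sqrt n$ against an instance-specific benchmark.

Two of our bounds are not known to be tight. We do not know whether the factor $\log\min\{|\cY|,n\}$ in Theorem~\ref{thm:multi} can be replaced by a constant. In Lemma~\ref{lem:list}, it arises from dividing the labels among the rounds. We also do not know the correct power of $\log n$ in Theorem~\ref{thm:noise}. On the computational side, it remains open whether the rate of Theorem~\ref{thm:oracle} can be achieved with oracle calls during training only.

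\section{AI Disclosure}

The results and text of this paper were produced by an AI system.

\appendix

\section{Additional related work}
\label{app:related}

Voting among consistent learners is the basis of optimal single-group PAC learning \citep{simon2015,hanneke2016,larsen2023,adenali2024,rawal2026}. Closest to Lemma~\ref{lem:count} are two papers on adversarially robust learning. \citet{montasser2026} combines bagging with a vote over prefixes of the sample, and \citet{hanneke2026} combine a counting argument with averaging over prefixes. We do not claim the voting rule as new. What matters here is that the counting bound holds for every subset of the mistakes.

The multiclass and partial-concept versions of multi-group learning were left as future work by \citet{bergam2026a}. Passing the mispredicted points to the next round, as Lemma~\ref{lem:list} does, goes back to boosting by filtering \citep{schapire1990}. We are not aware of an earlier use of its potential function.

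Lemma~\ref{lem:prefix} below is the conversion of \citet{adenali2023}, which we reprove in the form we need. For total binary classes, another route to Theorem~\ref{thm:stat}(b) is to apply a net theorem for partial classes \citep[see][Lemma~4.1]{alon2026} to the error concepts of \citet{bergam2026b}.

The partial concepts in the proof of Theorem~\ref{thm:noise} are adapted from those error concepts. \citet{bergam2026b} use their completions in the analysis of a noiseless learner, whereas we use them as experts inside the algorithm. The weight update is the Prod algorithm with several learning rates \citep{cesa2007,gaillard2014}. \citet{sun2026} also derive fast multi-group rates from second-order regret bounds. Their rates depend on $\log|\cS|$ or on the VC dimension of $\cS$. On the other hand, they need a margin condition only on the group being evaluated, and their slow rates improve with the mass of the group.

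\section{Proofs for Section~\ref{sec:multiclass}}
\label{app:multi}

\subsection{Predicting from short lists}

\begin{lemma}
\label{lem:short}
Suppose that $V\subseteq L_1\times\dots\times L_n$ is non-empty, where $|L_i|\le\ell$ for all $i$ and $\ell\ge2$. Then the rule of Lemma~\ref{lem:count} satisfies $|M_\phi(v)\cap B|\le128\,\kappa_V(B)\log_2\ell$ for all $v\in V$ and $B\subseteq[n]$.
\end{lemma}

\begin{proof}
Let $M:=M_\phi(v)\cap B$ and $N:=2\kappa_V(B)$. Suppose that $V|_{B'}$ contains a product of two-element sets for some $B'\subseteq B$. Any rule errs on at least one endpoint of each edge of this cube, so it makes at least $|B'|/2$ mistakes on some vertex. Hence $|B'|\le N$; that is, $V|_M$ has Natarajan dimension at most $N$.

We may assume that $u:=|M|/N\ge64$. The generalized Sauer lemma of \citet{hausslerlong1995} gives
\[
  \bigl|V|_M\bigr|\le\sum_{j=0}^N\binom{|M|}{j}\binom{\ell}{2}^j\le(e\ell^2u)^N .
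\]
By Lemma~\ref{lem:count}, $u\le4\log_2(eu)+8\log_2\ell\le u/2+8\log_2\ell$. Therefore $u\le16\log_2\ell$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:multi}}
If $|\cY|\le n$, use Lemma~\ref{lem:short}. Otherwise, put $R:=\lceil2\log_2n\rceil$, and fix the procedure of Lemma~\ref{lem:list} for each projection of $V$.

Draw $I\subseteq[n]$ uniformly at random. For each $j\notin I$, compute a list $L_j$ from $v_I$, using the procedure for $V|_{I\cup\{j\}}$. Summing over the possible values of $J=I\cup\{j\}$ gives
\begin{equation}
  \sum_{j\in B}\Pr[j\notin I\wedge v_j\notin L_j]
  =2^{-n}\sum_{J\subseteq[n]}\,\sum_{j\in J\cap B}\Pr\bigl[v_j\notin L_j\bigm| I=J\setminus\{j\}\bigr]
  \le8R\,\kappa_V(B).
  \label{eq:miss}
\end{equation}

For $i\notin I$, predict $v_i$ as follows. Form
\[
  J_i:=\{i\}\cup\{j\notin I\cup\{i\}:v_j\in L_j\},\qquad
  W_i:=\{w\in V|_{J_i}:w_j\in L_j\text{ for all }j\in J_i\},
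\]
and use the rule of Lemma~\ref{lem:count} for $W_i$. If $W_i$ is empty, predict a fixed label. This does not use $v_i$.

For all $i\notin I$ with $v_i\in L_i$, the set $J_i$ is the same, the class $W_i$ is the same, and $v|_{J_i}\in W_i$. By Lemma~\ref{lem:short}, at most $128\,\kappa_V(B)\log_2R$ of these indices in $B$ are mispredicted. Together with \eqref{eq:miss},
\[
  \sum_{i\in B}\Pr[i\notin I\wedge\text{$v_i$ is mispredicted}]\le(8R+128\log_2R)\,\kappa_V(B).
\]
Conditionally on $i\notin I$, the law of the prediction depends only on $v_{-i}$. Let $\phi_i(v_{-i})$ be the label with conditional probability greater than $1/2$ if there is one, and a fixed label otherwise. Each $i\in M_\phi(v)\cap B$ contributes at least $1/4$ to the last sum. Hence $|M_\phi(v)\cap B|\le4(8R+128\log_2R)\,\kappa_V(B)$.
\end{proofof}

\subsection{Constructing the lists}

\begin{proofof}{Lemma~\ref{lem:list}}
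Write $\kappa:=\kappa_V$. For each non-empty $J\subseteq[n]$, fix a rule $\psi^J$ for $V|_J$ that makes at most $\opt(V|_J)$ mistakes.

\emph{The potential.} Let $\cK\subseteq[0,1]^n$ be the convex hull of the vectors $\mathds{1}_B/\kappa(B)$ for $B\subseteq[n]$. For $t\ge1$ and $A\subseteq[n]$, define
\[
  \theta_t:=\frac{t}{t+1},\qquad \Phi_t(A):=\max_{a\in\cK}\sum_{j\in A}a_j^{\theta_t}.
\]
For each pair $(t,A)$, fix a maximizer $a$ together with a representation $a=\sum_B\mu_B\mathds{1}_B/\kappa(B)$ as a convex combination.

We have $a_j>0$ for all $j\in A$. Otherwise, moving a fraction $\epsilon$ of the way toward $\mathds{1}_{\{j\}}\in\cK$ would gain $\epsilon^{\theta_t}$ and lose only $O(\epsilon)$. The objective is thus differentiable at $a$, and first-order optimality gives
\begin{equation}
  \sum_{j\in A}a'_j\,a_j^{\theta_t-1}\le\Phi_t(A)\qquad\text{for all $a'\in\cK$}.
  \label{eq:foc}
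\end{equation}

\emph{The process.} We first describe a process that uses all of $v$. Let $p:=1/(2R)$ and $A_1:=[n]$. In round $t=1,\dots,R$, take the $a$ and $\mu$ fixed for $(t,A_t)$, and do the following.
\begin{enumerate}
  \item Draw $T_t\subseteq[n]$ by including each index independently with probability $p$.
  \item For each $j\in A_t\setminus T_t$, draw a set $B\ni j$ with probability $\mu_B/(\kappa(B)a_j)$. Guess $v_j$ from the labels on $B\cap T_t$, using the rule $\psi^{(B\cap T_t)\cup\{j\}}$.
  \item Let $A_{t+1}$ be the set of $j\in A_t\setminus T_t$ whose guess is wrong.
\end{enumerate}

\emph{One round.} For $j\in J\subseteq B$, we have $\Pr[B\cap T_t=J\setminus\{j\}]=\frac{1-p}{p}\Pr[B\cap T_t=J]$. So, for every fixed $B$,
\[
  \sum_{j\in B}\Pr\bigl[j\notin T_t\wedge\psi^{(B\cap T_t)\cup\{j\}}\text{ errs at }j\bigr]
  =\frac{1-p}{p}\sum_{\emptyset\ne J\subseteq B}\Pr[B\cap T_t=J]\,|M_{\psi^J}(v_J)|
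  \le2R\,\kappa(B).
\]
Since $T_t$ is independent of $A_t$, multiplying by $\mu_B/\kappa(B)$ and summing over $B$ gives
\begin{equation}
  \E\Bigl[\sum_{j\in A_{t+1}}a_j\Bigm|A_t\Bigr]\le2R .
  \label{eq:round}
\end{equation}

\emph{The recursion.} Put $\theta:=\theta_t$ and $\theta':=\theta_{t+1}$, and note that $(1-\theta)\theta'=1-\theta'$. For any $a'\in\cK$, H\"older's inequality, \eqref{eq:foc}, and $A_{t+1}\subseteq A_t$ imply
\[
  \sum_{j\in A_{t+1}}(a'_j)^{\theta'}
  =\sum_{j\in A_{t+1}}\bigl(a'_ja_j^{\theta-1}\bigr)^{\theta'}a_j^{1-\theta'}
  \le\Phi_t(A_t)^{\theta'}\Bigl(\sum_{j\in A_{t+1}}a_j\Bigr)^{1-\theta'}.
\]
Maximize over $a'$, take expectations, and apply H\"older's inequality again together with \eqref{eq:round}. The numbers $u_t:=\E[\Phi_t(A_t)]/(2R)$ then satisfy $u_{t+1}\le u_t^{\theta_{t+1}}$. We have $u_1\le n$ and $\theta_2\cdots\theta_{R+1}=2/(R+2)$, so $u_{R+1}\le n^{2/(R+2)}\le2$. Evaluating the last objective at $\mathds{1}_B/\kappa(B)$, whose entries lie in $[0,1]$, yields
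\begin{equation}
  \E|A_{R+1}\cap B|\le\kappa(B)\E[\Phi_{R+1}(A_{R+1})]\le4R\,\kappa(B)\qquad\text{for all $B\subseteq[n]$}.
  \label{eq:survivors}
\end{equation}

\emph{Hiding the test label.} Given $i$ and $v_{-i}$, run the process with two changes: replace each $T_t$ by $T_t\setminus\{i\}$, and always put $i$ in $A_{t+1}$ without checking its guess. This run never uses $v_i$. Let $L_i$ consist of its $R$ guesses for $v_i$.

Couple the two runs by using the same sets $T_t$ and the same random seed for each pair $(t,j)$ in step~2. The event $i\notin T_1\cup\dots\cup T_R$ is independent of the modified run, and it has probability $(1-p)^R\ge1/2$. If this event occurs and $v_i\notin L_i$, then the runs coincide by induction on $t$, and so $i\in A_{R+1}$ in the original run. Hence $\Pr[v_i\notin L_i]\le2\Pr[i\in A_{R+1}]$. Summing over $i\in B$ and using \eqref{eq:survivors} completes the proof.
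\end{proofof}

\section{Proofs for Section~\ref{sec:stat}}
\label{app:stat}

\subsection{From rules to statistical learners}
\label{app:convert}

Suppose that we are given a rule for each finite subset of $\cX$, listed in a fixed order. These rules define a \emph{base learner} $F$. If the test point occurs in the training data, then $F$ repeats its label. Otherwise, $F$ applies the rule for the set consisting of the test point and the training points.

The learner $F$ does not depend on the order of the training examples. When examples of a multiset are held out one at a time, $F$ can err only at points that occur once, and there it agrees with the rule for the underlying set. So it inherits that rule's bound on the number of mistakes in each group.

\begin{lemma}[after \citealp{adenali2023}]
\label{lem:prefix}
Fix a group $S$, and let $z_1,\dots,z_{2m}$ be i.i.d.\ examples labeled by $c^*$. Let $E$ be an event determined by their multiset. Suppose that, on $E$, the learner $F$ makes at most $K$ leave-one-out mistakes in $S$ on every sub-multiset. Let $f$ be the plurality vote of $f_t:=F(z_1,\dots,z_t)$ for $m\le t<2m$. Then
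\[
  \Pr\Bigl[E\wedge\err_S(f)>\frac{4K+8\log(1/\delta)}{m}\Bigr]\le\delta .
\]
\end{lemma}

\begin{proof}
Let $\epsilon_t:=\err_S(f_t)$, and let $Z_t$ indicate that $z_{t+1}$ lies in $S$ and is misclassified by $f_t$. All sums below are over $m\le t<2m$. Since $\E[2^{-Z_t}\mid z_1,\dots,z_t]=1-\epsilon_t/2\le e^{-\epsilon_t/2}$,
\[
  \E\bigl[e^{\sum_t\epsilon_t/2}\,2^{-\sum_tZ_t}\bigr]\le1 .
\]
Next, condition on the multiset of $z_1,\dots,z_{t+1}$ and on $z_{t+2},\dots,z_{2m}$. This determines $E$ and every $Z_s$ with $s>t$, and $z_{t+1}$ is a uniformly random element of that multiset. On $E$, the conditional expectation of $2^{Z_t}$ is therefore at most $1+K/m$. Applying this for $t=m,m+1,\dots$ in turn gives $\E[\mathds{1}_E2^{\sum_tZ_t}]\le e^K$.

By the Cauchy--Schwarz inequality, $\E[\mathds{1}_Ee^{\sum_t\epsilon_t/4}]\le e^{K/2}$. By Markov's inequality, the probability that $E$ occurs and $\sum_t\epsilon_t>2K+4\log(1/\delta)$ is at most $\delta$. Finally, $f$ errs only where at least half of the $f_t$ err, so $\err_S(f)\le\frac2m\sum_t\epsilon_t$.
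\end{proof}

\begin{lemma}
\label{lem:amplify}
Let $f$ be the plurality vote of i.i.d.\ random classifiers $f_1,\dots,f_k$, where $k\ge8\log(n/\delta)$. With probability at least $1-\delta$, we have $\err_S(f)\le4\E[\err_S(f_1)]+1/n$ for all $S\subseteq\cX$.
\end{lemma}

\begin{proof}
The set $D:=\{x:\Pr[f_1(x)\ne c^*(x)]>1/4\}$ is not random, and $P(D\cap S)\le4\E[\err_S(f_1)]$ for every $S$. For $x\notin D$, Hoeffding's inequality gives $\Pr[f(x)\ne c^*(x)]\le e^{-k/8}\le\delta/n$. By Markov's inequality, with probability at least $1-\delta$, the errors of $f$ outside $D$ have total mass at most $1/n$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:stat}}
Build $F$ from the rules of Theorem~\ref{thm:multi}. On any realizable multiset of at most $n$ examples, it makes at most $K_S:=C\Lambda\kappa_S$ leave-one-out mistakes in $S$, for every $S$.

Part~(a) follows from Lemma~\ref{lem:prefix}, with $m:=\lfloor n/2\rfloor$ and $E$ the sure event. For part~(b), let $k:=\lceil8\log(n/\delta)\rceil$, and run $F$ on $k$ disjoint samples of size $m:=\lfloor n/k\rfloor$. By exchangeability, each output has expected error at most $K_S/(m+1)\le kK_S/n$ on $S$. Now apply Lemma~\ref{lem:amplify}.
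\end{proofof}

\subsection{Label noise}

A set $\cQ\subseteq\{0,1,\star\}^N$ shatters $I\subseteq[N]$ if its restrictions to $I$ include all of $\bits^I$. Say that $W\subseteq[N]$ \emph{completes} $q\in\cQ$ if $q^{-1}(1)\subseteq W$ and $W\cap q^{-1}(0)=\emptyset$.

\begin{lemma}[{\citealp[Theorem~12]{alon2022}}]
\label{lem:disambiguation}
Let $N\ge2$ and $d\ge1$. If $\cQ\subseteq\{0,1,\star\}^N$ shatters no set of size greater than $d$, then there is a family of at most $\exp(Cd\log^2N)$ subsets of $[N]$ such that each $q\in\cQ$ is completed by one of them.
\end{lemma}

\begin{proofof}{Theorem~\ref{thm:noise}}
Let $N:=n+1$. We first give an algorithm that knows $U=(x_1,\dots,x_N)$ and predicts the noisy labels $y_1,\dots,y_N$ in order. Put $V:=\cC|_U$.

\emph{Replacing the groups.} For $b\in\bits$, $v\in V$, and $B\subseteq[N]$, define
\[
  q_{b,v,B}(t):=\begin{cases}1&\text{if $v_t=b$ and $t\in B$},\\0&\text{if $v_t\ne b$},\\\star&\text{otherwise}.\end{cases}
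\]
For $d\in[N]$, let $\cQ_{d,b}:=\{q_{b,v,B}:v\in V,\ \VC(V|_B)\le d\}$. Suppose that $\cQ_{d,b}$ shatters $I$. The all-ones pattern places $I$ inside some $B$ with $\VC(V|_B)\le d$, and the patterns together show that $V$ shatters $I$. Hence $|I|\le d$. Let $\cW_{d,b}$ be the family that Lemma~\ref{lem:disambiguation} provides for $\cQ_{d,b}$.

\emph{The algorithm.} Create an expert for each tuple $(d,b,W,\eta)$ with $d\in[N]$, $b\in\bits$, $W\in\cW_{d,b}$, and $\eta\in\{2^{-1},\dots,2^{-N}\}$. Its weight $w$ starts at $1/(2N^2|\cW_{d,b}|)$, so the weights sum to one. At step $t$, let $p_t$ be the average of $b$ over the experts with $t\in W$, weighted by $\eta w$. If there are no such experts, let $p_t:=0$. After seeing $y_t$, multiply each weight by $1+\eta r_t$, where that expert's value of $r_t$ is
\[
  r_t:=\ind{t\in W}\bigl(|p_t-y_t|-|b-y_t|\bigr).
\]
Since $|\cdot-y_t|$ is affine on $[0,1]$, the sum of $\eta wr_t$ over all experts is zero. So the weights stay positive and continue to sum to one. Using $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, we find that every expert satisfies
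\begin{equation}
  \sum_{t=1}^N(r_t-\eta r_t^2)\le\frac{\log(2N^2|\cW_{d,b}|)}{\eta}\le\frac{Cd\log^2n}{\eta}.
  \label{eq:prod}
\end{equation}

\emph{The excess risk on a group.} Condition on $U$. Let $v:=(c^*(x_t))_{t\le N}$, $B:=\{t:x_t\in S\}$, $d:=\min\{d_S,N\}$, $\gamma_t:=\gamma(x_t)$, and $m_t:=|p_t-v_t|$. For each $b$, there is a set $W_b\in\cW_{d,b}$, independent of the label noise, with
\[
  \{t\in B:v_t=b\}\subseteq W_b\subseteq\{t:v_t=b\}.
\]
Consider the expert $(d,b,W_b,\eta)$. For $t\in W_b$, we have $r_t=m_t$ if $y_t=v_t$, and $r_t=-m_t$ otherwise. Given the earlier labels, $r_t$ thus has mean $\gamma_tm_t$, and $r_t^2\le m_t$. By \eqref{eq:prod},
\[
  \E\Bigl[\sum_{t\in W_b}(\gamma_t-\eta)m_t\Bigm|U\Bigr]\le\frac{Cd\log^2n}{\eta}.
\]
The sets $W_0$ and $W_1$ are disjoint and cover $B$. Also, $0\le\gamma_t\le2(\gamma_t-\eta)+2\eta\ind{\gamma_t<2\eta}$. Therefore
\begin{equation}
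  \E\Bigl[\sum_{t\in B}\gamma_tm_t\Bigm|U\Bigr]\le\frac{4Cd_S\log^2n}{\eta}+2\eta\sum_{t=1}^N\ind{\gamma_t<2\eta}.
  \label{eq:fixed}
\end{equation}
The theorem is trivial for $\lambda<1/n$. For $\lambda\ge1/n$, choose an available rate $\eta\in(\lambda/4,\lambda/2]$.

\emph{The statistical learner.} Draw $\tau\in[N]$ and $\xi\in[0,1]$ uniformly and independently. Given a test point $x$, insert it into the training sequence at position $\tau$. Compute $p_\tau$, which uses only earlier labels, and set $f(x):=\ind{\xi<p_\tau}$. When $x\sim P$, the extended sequence is i.i.d.\ and independent of $\tau$. So $\E[\exc_S(f)]=\frac1N\E[\sum_{t\in B}\gamma_tm_t]$, and averaging \eqref{eq:fixed} over $U$ proves the claim.
\end{proofof}

\subsection{Instance-specific benchmark}

\begin{proofof}{Proposition~\ref{prop:marginal}}
Let $\epsilon:=n^{-1/2}\le1/2$ and $N:=2^{n+11}n$. Let $P$ be the distribution on $\bits^N$ whose coordinates are independent with mean $\epsilon$. For $j\in[N]$, let $c_j$ be the $j$-th coordinate function, and let $S_j:=c_j^{-1}(1)$. These are the concepts and the groups.

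The learner for $S_j$ predicts $1$ everywhere if all training points in $S_j$ have label $1$, and it predicts $0$ everywhere otherwise. If $c^*=c_j$, its error on $S_j$ is zero. For any other target, its expected error on $S_j$ is at most $\epsilon^2+\epsilon e^{-n\epsilon/2}\le2\epsilon^2=2/n$.

Now consider any learner, and fix its randomness and the unlabeled training points. At most $2^n$ classifiers can then be its output. Each such $f$ satisfies $\sum_j\Cov(f,c_j)^2\le1$, by Bessel's inequality. Call $j$ \emph{good} if $|\Cov(f,c_j)|\le\epsilon/16$ for all of these classifiers. At most $2^n\cdot256n=N/8$ indices are not good. So a uniformly random pair $(j,l)$ of distinct indices consists of good indices with probability at least $3/4$.

For such a pair, let $f$ be the output when $c^*=c_j$, and let $\mu:=\E_{x\sim P}f(x)$. Then
\[
  \err_{S_j}(f)\ge\epsilon(1-\mu)-\frac{\epsilon}{16},\qquad
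  \err_{S_l}(f)\ge\epsilon\mu-\frac{\epsilon}{16}-\epsilon^2 .
\]
These bounds sum to at least $3\epsilon/8$. Choose the group uniformly from $\{S_j,S_l\}$. The error, averaged over all of the random choices, is at least $\frac34\cdot\frac{3\epsilon}{16}\ge\frac\epsilon8$. Hence some fixed target and group give expected error at least $\epsilon/8$.
\end{proofof}

\section{Proof of Theorem~\ref{thm:oracle}}
\label{app:oracle}

We may assume that $n\ge4$. Let $m:=\lfloor n/4\rfloor$, and take two disjoint samples $A$ and $A'$ of size $2m$. Let $\cQ$ be the set of pairs $(S,h)\in\cS\times\cH$ such that $h$ correctly labels every point of $A$ in $S$. For each $S\in\cS$, group-realizability provides a pair $(S,h_S)\in\cQ$ with $h_S=c^*$ on the part of the support of $P$ that lies in $S$.

\emph{The rule.} For a set $U$ of at most $n$ points, solve the following program in the variables $s\in[0,n]$ and $g\in[0,1]^U$:
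\begin{equation}
  \text{minimize }s\quad\text{subject to}\quad\sum_{x\in U\cap S}|g(x)-h(x)|\le s\quad\text{for all $(S,h)\in\cQ$}.
  \label{eq:lp}
\end{equation}
The rule for $U$ predicts $\ind{g(x)\ge1/2}$ at each $x\in U$. We sort $U$ and use a deterministic solver, so that $g$ depends only on $A$ and the set $U$. Form the base learner $F$ as in Appendix~\ref{app:convert}, and output the vote $f$ of Lemma~\ref{lem:prefix} on the sample $A'$.

\emph{Running time.} Since $h$ is binary, each constraint of \eqref{eq:lp} is linear, with integer coefficients of absolute value at most $n$. To find a most violated constraint, call the oracle with weights $w(b)=|g(x)-b|$ for $x\in U$ and $w(b)=-(n+1)\ind{b\ne y}$ for $(x,y)\in A$. Pairs outside $\cQ$ have negative value. A pair in the non-empty set $\cQ$ has value equal to the left-hand side of its constraint. So one call separates over \eqref{eq:lp}, and the ellipsoid method solves it exactly with $\operatorname{poly}(n)$ operations and calls \citep{gls1988}. Evaluating $f$ at a point requires at most $m$ such programs.

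\emph{Leave-one-out mistakes.} Put $D:=2d\log_2(en/d)+\log_2(2/\delta)$. Let $E$ be the event that, for every $(S,h)\in\cQ$, the hypothesis $h$ mislabels at most $D$ examples of $A'$ in $S$.

Condition on the $4m$ pooled examples, so that $A$ is a uniformly random half of them. Apply Sauer's lemma first to $\cS$, and then to $\cH$ on each trace of a group. It follows that the sets $S\cap\{h\ne c^*\}$ have at most $(en/d)^{2d}$ traces on the pool. A trace with more than $D$ elements avoids $A$ with probability at most $2^{-D}$. Hence $\Pr[E]\ge1-\delta/2$.

On $E$, for every set $U$ of points from $A'$, the labeling $g=c^*$ shows that the value of \eqref{eq:lp} is at most $D$. The constraint for $(S,h_S)$ then shows that the computed solution satisfies $\sum_{x\in U\cap S}|g(x)-c^*(x)|\le D$. Each mistake of the rule contributes at least $1/2$ to this sum. So the rule makes at most $2D$ mistakes in each $S\in\cS$.

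\emph{All groups together.} By the packing bound of \citet{haussler1995}, there is a subfamily $\cS_0\subseteq\cS$ of size at most $e(d+1)(2en/d)^d$ such that every $S\in\cS$ has $P(S\triangle S_0)\le d/n$ for some $S_0\in\cS_0$. This subfamily does not depend on the sample, and it is used only in the analysis.

Condition on $A$, and apply Lemma~\ref{lem:prefix} to each member of $\cS_0$, with $K=2D$ and failure probability $\delta/(2|\cS_0|)$. By a union bound, with probability at least $1-\delta$, every $S\in\cS$ satisfies
\[
  \err_S(f)\le\frac{8D+8\log(2|\cS_0|/\delta)}{m}+\frac dn\le C\cdot\frac{d\log(en/d)+\log(1/\delta)}{n}.
\]
This proves the theorem. \qed

\end{document}
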